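# Transverse Refinement: Optimal Hitting and Cover Times for the Pareto Set

Claude

*Autonomous unpublished manuscript*

## Abstract

To reveal all trade-offs, a stochastic multi-objective optimizer must visit the entire Pareto set and spend little time elsewhere. Jones, Congedo and Le Maître proposed Transverse Brownian Motion for this purpose. Their main theorem states that each Pareto point is approached with positive probability, and gives no rate.

We determine the optimal rates. Consider $k\le d+1$ objectives on $\mathbb R^d$ with Lipschitz gradients, either strongly convex or generic and nonconvex, observed through one noisy sample per step. We construct a trajectory that comes within $\epsilon$ of any given Pareto point in expected time $O(\epsilon^{-d(k+1)/(d+2)})$. Reaching all Pareto points costs a further factor $\log(1/\epsilon)^{(d-k+1)/(d+2)}$. Only $O(\log t)$ of the first $t$ iterates fall outside a fixed neighborhood of the Pareto set.

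We prove that all three bounds are minimax optimal up to constant factors, and we obtain the corresponding rates for every higher order of smoothness. For comparison, Transverse Brownian Motion with bounded sampled gradients needs expected time $\Omega(\epsilon^{-(d-1)})$ to reach a single point.

## 1 Notation

| Symbol | Description |
|---|---|
| $F=(f_1,\dots,f_k)$ | Random objectives $f_i(x,W)$, with $x\in\mathbb R^d$ and $k\ge2$ |
| $G=(g_1,\dots,g_k)$ | Their expectations, assumed $C^1$ on $\mathbb R^d$ |
| $J_F,\ J_G$ | Jacobians in $x$ |
| $a\prec b$, $a\preceq b$ | Strict and weak inequality in every entry |
| $\Delta$ | Probability simplex in $\mathbb R^k$ |
| $\rho(x)$ | Norm of the multi-gradient, $\min_{\alpha\in\Delta}\lVert J_G(x)^\top\alpha\rVert$ |
| $\mathcal X$ | The cube $[-1/2,1/2]^d$ |
| Cell of level $j$ | Closed dyadic subcube of $\mathcal X$ with side $h_j=2^{-j}$ |
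| $B(x,r)$ | Closed Euclidean ball |
| $c,\ C$ | Positive constants that may change from line to line |

## 2 Introduction

Conflicting objectives usually have a continuum of optimal compromises. When the objectives are expectations, these compromises must be found from noisy evaluations, and each evaluation may be expensive. We ask how many evaluations a single run needs in order to visit them all.

At step $t\ge1$, an *algorithm* chooses $x_t\in\mathbb R^d$ using its past observations and an independent random seed. It then observes $F(x_t,W_t)$ and $J_F(x_t,W_t)$, where the $W_t$ are independent copies of $W$. Every evaluation counts as an iterate.

**Definition 1 (Pareto set).**
$$\mathcal P=\{x\in\mathbb R^d:\text{ no }y\in\mathbb R^d\text{ satisfies }G(y)\prec G(x)\}.$$

This is the weak Pareto set. It is closed and contains every Pareto optimal point, and for strictly convex objectives it contains no others. The function $\rho$ vanishes on $\mathcal P$. Without convexity, $\rho$ may also vanish at dominated points.

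**Definition 2 (Hitting time, cover time, excursions).**
$$\tau_\epsilon(y)=\inf\{t:\|x_t-y\|\le\epsilon\},\qquad \tau_\epsilon=\sup_{y\in\mathcal P}\tau_\epsilon(y),$$
$$N_r(t)=\#\{t'\le t:\operatorname{dist}(x_{t'},\mathcal P)>r\}.$$

Earlier methods fall into two broad families. The first follows gradients. Multi-gradient descent [4] and its stochastic version [11] seek one stationary point, and Liu, Tong and Liu [9] spread samples along the front with Langevin and Stein dynamics. Jones, Congedo and Le Maître [6] combine a debiased stochastic multi-gradient with projected Gaussian noise. Their Theorem 6 states that for every Pareto point $y$ and every $\epsilon>0$, some $t$ satisfies $\mathbb P(\|x_t-y\|\le\epsilon)>0$. They develop the approach further in [7]. For convex problems one can also follow or learn the path of scalarized minimizers [2, 5].

The second family subdivides the domain. It has been applied to Pareto sets with exact gradients [3], inexact gradients [14], and Gaussian process priors [13]. Elimination with local approximation also gives complexity bounds for level sets [1], active classification [10] and noisy global optimization [17]. To our knowledge, neither family has produced the optimal order of the quantities in Definition 2.

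We have two aims:

1. To construct one trajectory with explicit bounds on all three quantities, without convexity.
2. To show that no algorithm improves these bounds.

Let $s\ge1$ be the smoothness of the gradients and $m$ the dimension of the nearly stationary set, both defined in Section 3. Typically $m=\min(k-1,d)$. Put
$$q=2+\frac ms,\qquad \gamma=\frac{dq}{d-m+q}.\tag{1}$$
For the first aim, Theorem 5 gives
$$\mathbb E\tau_\epsilon(y)\lesssim\epsilon^{-m}+\epsilon^{-\gamma},\qquad \mathbb E\tau_\epsilon\lesssim\epsilon^{-m}+\epsilon^{-\gamma}\log(1/\epsilon)^{1-\gamma/d},\qquad \mathbb EN_r(t)\lesssim\log t.$$
For the second, Theorem 10 gives matching lower bounds, logarithms included. The exponent $\max(m,\gamma)$ is at most $m+2$ in every dimension. Our algorithm differs from that of [6], and Section 4 shows that a change is necessary.

The subdivision scheme follows the pattern of [1, 3], and the estimator is the median of means [12]. Spending the error probability along a single branch of a tree also appears in [18]. The gain from proposing many candidates for one unknown is the subject of list estimation [19]. The contribution here is the optimal balance between locating the Pareto set and sweeping the remaining uncertainty, together with its converse.

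## 3 Background: Assumptions and the Size of the Nearly Stationary Set

Let $s\ge1$ and $\ell=\lceil s\rceil-1$. We write $\|\phi\|_{C^s}\le L$ if, on $\mathcal X$, all partial derivatives of $\phi$ of orders $0,\dots,\ell$ are bounded by $L$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $L$.

**Assumption 3.1.** Every entry of $J_G$ has $C^s$ norm at most $L$.

**Assumption 3.2.** At each $x\in\mathcal X$, the entries of $F$ and $J_F$ are unbiased for those of $G$ and $J_G$, with variance at most $\sigma^2$, where $\sigma>0$.

**Assumption 3.3.** For some $m\in\{1,\dots,d\}$ and $A\ge1$,
$$\operatorname{vol}\{x\in\mathcal X:\rho(x)\le u\}\le Au^{d-m}\qquad\text{for all }u>0.$$

**Assumption 3.4.** We have $\mathcal P\subset\mathcal X$, and each $x\in\mathcal X\setminus\mathcal P$ satisfies $G(y)\prec G(x)$ for some $y\in\mathcal P$.

Let $\mathcal C$ be the class of problems satisfying these assumptions with given parameters $(d,k,s,m,L,\sigma,A)$. The case $s=1$ is that of Lipschitz gradients. The second half of Assumption 3.4 holds whenever $\max_i g_i$ is coercive: take for $y$ a minimizer of $\max_i(g_i(\cdot)-g_i(x))$.

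### 3.1 Warm Up: The Volume Condition Is Generic

Assumption 3.3 always holds with $m=d$. It usually holds with $m=\min(k-1,d)$.

**Lemma 1.** *Suppose Assumption 3.1 holds, and let $m=\min(k-1,d)$.*

*a) If all $g_i$ are $\mu$-strongly convex on $\mathcal X$, Assumption 3.3 holds with $A$ depending only on $d,L,\mu$.*

*b) Without convexity, for Lebesgue-almost every $a\in\mathbb R^d$ the objectives $g_i(x)-\langle a,x\rangle$ satisfy Assumption 3.3 with some finite $A$.*

*Proof.* Only the case $m=k-1<d$ and $u\le1$ needs an argument. Let $\nu$ be the law of $J_G(x)^\top\alpha$ when $x\in\mathcal X$ and $\alpha\in\Delta$ are independent and uniform. The multi-gradient norm of the tilted objectives is $\rho_a(x)=\min_\alpha\|J_G(x)^\top\alpha-a\|$.

Suppose $\rho_a(x)\le u$, with minimizer $\alpha^*$. Every $\alpha\in(1-u)\alpha^*+u\Delta$ then satisfies $\|J_G(x)^\top\alpha-a\|\le(1+2\sqrt dL)u$. These weights form a fraction $u^m$ of $\Delta$, so
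$$u^m\operatorname{vol}\{x\in\mathcal X:\rho_a(x)\le u\}\le\nu\big(B(a,(1+2\sqrt dL)u)\big).$$
It therefore suffices to bound $\nu^*(a)=\sup_{r>0}\nu(B(a,r))/\operatorname{vol}B(a,r)$.

In case a), for each $\alpha$ the set $\{x\in\mathcal X:\|J_G(x)^\top\alpha\|\le r\}$ has diameter at most $2r/\mu$. Hence $\nu^*(0)\le(2/\mu)^d$. In case b), the Hardy–Littlewood inequality for a probability measure [15, Theorem 7.4] gives $\operatorname{vol}\{\nu^*>\lambda\}\le3^d/\lambda$. Hence $\nu^*$ is finite almost everywhere. □

**Lemma 2.** *Under Assumptions 3.1 and 3.3, for every $u\ge0$ at most $C2^{dl}(u+2^{-l})^{d-m}$ cells of level $l$ meet $\{\rho\le u\}$.*

*Proof.* We have $|\rho(x)-\rho(y)|\le\max_i\|\nabla g_i(x)-\nabla g_i(y)\|\le C\|x-y\|$ on $\mathcal X$. Each such cell thus lies in $\{\rho\le u+C2^{-l}\}$. Compare volumes. □

## 4 How Persistent Noise Slows Exploration: A Limitation of Transverse Brownian Motion

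The recursion of [6, equations (44)–(51)] is
$$x_{t+1}=x_t-\varepsilon_tw_t+\sqrt{2\varepsilon_t/\beta}\;e^{-\|\Pi_t\|}P_t\xi_t.\tag{2}$$
Here $w_t$ is a convex combination of sampled gradients, $\Pi_t$ is a moving average of these directions, and $P_t$ is the orthogonal projector onto $\Pi_t^\perp$. The $\xi_t$ are independent standard Gaussians, and $\inf_t\varepsilon_t>0$.

**Proposition 3.** *Consider a problem in $\mathcal C$ with $d\ge2$ and uniformly bounded sampled gradients. Run (2) from a fixed initial state. For every $y\ne x_1$ and all small $\epsilon$,*
$$\mathbb E\tau_\epsilon(y)\ge c\,\epsilon^{-(d-1)}.$$
*If $m<d-1$, then also $\mathbb EN_r(t)\ge(t-1)/2$ for all $t$ and all sufficiently small $r$.*

*Proof.* The averages $\Pi_t$ are bounded. Given the past and $W_t$, the projection of $x_{t+1}$ onto some $(d-1)$-dimensional subspace is therefore an isotropic Gaussian with variance bounded below. Thus $\mathbb P(x_{t+1}\in B(y,\epsilon))\le C\epsilon^{d-1}$, uniformly in $t$ and $y$. A union bound gives $\mathbb P(\tau_\epsilon(y)\le t)\le Ct\epsilon^{d-1}$, which proves the first claim.

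By Lemma 2, the $r$-neighborhood of $\mathcal P$ is covered by $Cr^{-m}$ balls of radius $2r$. It therefore contains $x_{t+1}$ with probability at most $Cr^{d-1-m}$, which is at most $1/2$ for small $r$. □

For example, take $f_i(x,W)=\sqrt{1+\|x-a_i\|^2}+\langle W_i,x\rangle$, with $a_i\in\mathcal X$ and bounded centered $W_i$. With two objectives in dimension ten, (2) needs expected time at least $c\epsilon^{-9}$. The algorithm below needs at most $C\epsilon^{-5/2}$, using only $s=1$.

## 5 Proposed Approach: Transverse Refinement

We will enclose the Pareto set in a tube of volume about $\delta^{d-m}$ using about $\delta^{-q}$ observations. For $\delta\ge\epsilon$, sweeping the tube at resolution $\epsilon$, including its transverse directions, takes about $\delta^{d-m}\epsilon^{-d}$ further steps. Equating these costs gives $\epsilon^{-\gamma}$. In particular, when $m<q$, refinement should stop while the tube is still much wider than $\epsilon$.

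### 5.1 Local Models

The *nodes* of a cell $Q$ of level $j$ are the centers of its $(\ell+1)^d$ congruent subcubes. We interpolate nodal data by polynomials of degree at most $\ell$ in each variable. The sup-norm of this interpolation operator does not depend on the cell, and the operator reproduces Taylor polynomials of degree $\ell$. Hence there is $\kappa=\kappa(d,s)\ge1$ with the following property. If $\|\phi\|_{C^s}\le L$ and the data are within $e$ of the nodal values of $\phi$, the interpolant is within $\kappa(e+Lh_j^s)$ of $\phi$ on $Q$.

A *block* consists of $\lceil h_j^{-2s}\rceil$ observations at each node, averaged node by node. It has $k_*=(\ell+1)^dk(d+1)$ entries. A *model of order $b$* takes the entrywise median of $2b-1$ independent blocks.

Let $\widehat G_Q$ be the resulting value vector at one fixed node. Let $\widehat J_Q$ interpolate the Jacobian medians, and put $\widehat\rho_Q(x)=\min_{\alpha\in\Delta}\|\widehat J_Q(x)^\top\alpha\|$. Set
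$$\theta=2^{-5d-8},\qquad D=2\sigma\sqrt{k_*/\theta},\qquad K=d\kappa(D+L).$$
The *tube* in $Q$ is
$$S_Q=\{x\in Q:\widehat\rho_Q(x)\le Kh_j^s\}.$$
For the analysis, let $Z_Q$ be the largest absolute error among the $k_*$ medians, divided by $Dh_j^s$.

**Lemma 4.** *A model of order $b$ satisfies $\mathbb P(Z_Q>z)\le(\theta z^{-2})^b$ for $z\ge1$. Moreover, for all $x\in Q$,*
$$|\widehat\rho_Q(x)-\rho(x)|\le K\max(1,Z_Q)h_j^s,\qquad \|\widehat G_Q-G(x)\|_\infty\le K\max(1,Z_Q)h_j.$$

*Proof.* By Chebyshev's inequality, one entry of one block has error above $zDh_j^s$ with probability at most $\theta/(4k_*z^2)$. The median has such an error only if at least $b$ blocks do. A union bound gives $k_*4^b(\theta/(4k_*z^2))^b\le(\theta z^{-2})^b$.

Each row of $\widehat J_Q(x)-J_G(x)$ has norm at most $\sqrt d\,\kappa(Z_QD+L)h_j^s$, which gives the bound on $\widehat\rho_Q$. The error in the values is at most $Z_QDh_j^s+dLh_j$. □

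### 5.2 The Trajectory

Two threads take alternate time steps and keep separate data. The *covering thread* uses enough blocks to be reliable on all cells at once. The *hitting thread* uses fewer blocks on fine cells, since it only needs to be reliable along one branch.

Each thread runs rounds $n=1,2,\dots$. Put $\Lambda_n=n$ in the covering thread and $\Lambda_n=1$ in the hitting thread, and define
$$\delta_n=(\Lambda_n2^{-dn})^{1/(d-m+q)},\qquad H_n=\lceil s^{-1}\log_2(1/\delta_n)\rceil.$$
Put $I_n=H_n$ in the covering thread and $I_n=\lfloor H_n/2\rfloor$ in the hitting thread. Since $s(d-m+q)\ge d+2$, we have $cn\le H_n\le n$.

Round $n$ starts with $\mathcal X$ as the only examined cell of level $0$. For $j=0,\dots,H_n$ it does the following.

1. **Model.** Build a model on each examined cell of level $j$.
   - If $j\le I_n$, use order $n+d$. Reuse the blocks stored for this cell, and draw and store only those that are missing.
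   - If $j>I_n$, use order $H_n-j+d+1$, with fresh blocks that are not stored.
2. **Test stationarity.** Discard $Q$ if $S_Q=\emptyset$.
3. **Test dominance.** If $j\le I_n$, also discard $Q$ if an examined cell $Q'$ of the same level satisfies $\widehat G_{Q'}+2Kh_j\mathbf 1\prec\widehat G_Q$.
4. **Refine.** If $j<H_n$, the children of the surviving cells are the examined cells of level $j+1$.

The round ends with a **sweep**. It visits once the center of every level-$n$ cell that meets $S_Q$ for some surviving cell $Q$ of level $H_n$.

The algorithm does not use $A$, a target accuracy or a time horizon. All its tests concern semialgebraic sets, so they are measurable and decidable.

## 6 Transverse Refinement Reaches the Whole Pareto Set and Rarely Leaves It

**Theorem 5.** *There is a constant $C$, depending only on the parameters of $\mathcal C$, such that Transverse Refinement has the following properties on every problem in $\mathcal C$.*

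*a) For all $y\in\mathcal P$ and $0<\epsilon\le1/2$,*
$$\mathbb E\tau_\epsilon(y)\le C\big(\epsilon^{-m}+\epsilon^{-\gamma}\big).$$

*b) For all $0<\epsilon\le1/2$,*
$$\mathbb E\tau_\epsilon\le C\big(\epsilon^{-m}+\epsilon^{-\gamma}\log(1/\epsilon)^{1-\gamma/d}\big).$$

*c) For each $r>0$ there are a constant $C_r$ and an integrable random variable $\Xi_r$, both depending on the problem, such that almost surely*
$$N_r(t)\le C_r\log t+\Xi_r\qquad\text{for all }t\ge1.$$

We first bound the length of a round, then prove reachability, and then concentration.

Fix a thread. Since the nodes are deterministic, we may imagine that all stored and fresh blocks were drawn in advance and are revealed when requested. Every cell of level at most $H_n$ then has a model in round $n$, whether or not it is examined.

Call round $n$ *sound* if $Z_Q\le1$ for all cells of level at most $I_n$. With $\eta=2^d\theta=2^{-4d-8}$, Lemma 4 gives
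$$\mathbb P(\text{round }n\text{ is not sound})\le2^{dn+1}\theta^{n+d}\le\eta^n.\tag{3}$$

**Lemma 6 (Length of a round).** *The number $R_n$ of iterates in round $n$ satisfies*
$$\|R_n\|_{L^2}\le CT_n,\qquad T_n:=2^{mn}+2^{\gamma n}\Lambda_n^{1-\gamma/d}.$$

*Proof.* For $j\le H_n$ and $l\ge j$, let $V_{j,l}$ count the level-$l$ cells that meet $S_Q$ for some level-$j$ cell $Q$, examined or not. Put $u=2Kh_j^s$. By Lemma 4, $\rho\le u\max(1,Z_Q)$ on $S_Q$.

Consider a level-$l$ cell on which the minimum of $\rho$ lies in $(2^iu,2^{i+1}u]$, where $i\ge0$. It is counted only if one of the at most $3^d$ level-$j$ cells that it meets has $Z_Q>2^i$. All orders are at least $d+1$, so this has probability at most $3^d4^{-i(d+1)}$.

By Lemma 2, there are at most $C2^{id}2^{dl}(h_j^s+2^{-l})^{d-m}$ such cells. The same bound with $i=0$ counts the cells on which the minimum is at most $u$. Minkowski's inequality and the convergence of $\sum_i2^{id}2^{-i(d+1)}$ give
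$$\|V_{j,l}\|_{L^2}\le C2^{dl}(h_j^s+2^{-l})^{d-m}.\tag{4}$$

At most $2^dV_{j-1,j-1}$ cells are examined at level $j\ge1$. By (4) and $s\ge1$, this number has $L^2$ norm at most $C2^{mj}$. Each cell costs at most $Cb_j2^{2sj}$ observations, where $b_j$ is the order used at level $j$. Since $m+2s=sq$,
$$\|R_n\|_{L^2}\le C\sum_{j=0}^{H_n}b_j2^{sqj}+\|V_{H_n,n}\|_{L^2}.$$

In the covering thread the sum is at most $Cn2^{sqH_n}$. In the hitting thread, using $H_n\ge cn$, it is at most
$$Cn2^{sqH_n/2}+\sum_{j\le H_n}(H_n-j+d+1)2^{sqj}\le C2^{sqH_n}.$$
In both threads it is therefore at most $C\Lambda_n\delta_n^{-q}$. By (4), the sweep contributes at most $C(2^{dn}\delta_n^{d-m}+2^{mn})$. The choice of $\delta_n$ gives
$$\Lambda_n\delta_n^{-q}=2^{dn}\delta_n^{d-m}=2^{\gamma n}\Lambda_n^{1-\gamma/d}.\qquad\square$$

**Lemma 7 (Reachability).** *Let $y\in\mathcal P$, and fix nested cells $Q_j\ni y$, one of each level. In a sound round $n$, the cell $Q_j$ is examined and survives for every $j\le I_n$. If also $Z_{Q_j}\le1$ for $I_n<j\le H_n$, the sweep visits a point within $\sqrt d\,2^{-n}$ of $y$.*

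*Proof.* If $Z_{Q_j}\le1$, then $\rho(y)=0$ and Lemma 4 give $y\in S_{Q_j}$. So $Q_j$ passes the stationarity test. If it failed the dominance test against $Q'$ in a sound round, any $x\in Q'$ would satisfy
$$G(x)\preceq\widehat G_{Q'}+Kh_j\mathbf 1\prec\widehat G_{Q_j}-Kh_j\mathbf 1\preceq G(y),$$
contradicting $y\in\mathcal P$. Survival follows by induction on $j$. Under the additional hypothesis, $Q_{H_n}$ survives and its tube contains $y$. The sweep then visits the center of $Q_n$. □

**Lemma 8 (Concentration).** *For each $r>0$ there are deterministic $j_r$ and $n_r$ with the following property. In a sound round $n\ge n_r$, every iterate farther than $r$ from $\mathcal P$ belongs to a stored block of level at most $j_r$.*

*Proof.* Define
$$\Gamma(x)=\max_{y\in\mathcal P}\min_i\big(g_i(x)-g_i(y)\big).$$
By Assumption 3.4, $\Gamma$ is continuous and positive on $\mathcal X\setminus\mathcal P$. By compactness, we can choose $j_r$ so that $\Gamma(x)>4Kh_{j_r}$ whenever $x\in\mathcal X$ and $\operatorname{dist}(x,\mathcal P)\ge r/2$. Choose $n_r$ so that $I_n\ge j_r$ and $\sqrt d\,2^{-n}\le r/2$ for all $n\ge n_r$.

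Suppose an examined cell $Q$ of level $j_r$ contains such a point $x$. Let $y$ attain $\Gamma(x)$. By Lemma 7, some cell $Q'\ni y$ of that level is examined, and
$$\widehat G_{Q'}+2Kh_{j_r}\mathbf 1\preceq G(y)+3Kh_{j_r}\mathbf 1\prec G(x)-Kh_{j_r}\mathbf 1\preceq\widehat G_Q.$$
So $Q$ is discarded. All survivors of level $j_r$ thus lie within $r/2$ of $\mathcal P$. The nodes used at deeper levels lie in these survivors, and the sweep stays within $r/2$ of them. □

The three lemmas now give the theorem.

*Proof of Theorem 5, a) and b).* Use the hitting thread for a) and the covering thread for b). Let $n_0=\lceil\log_2(\sqrt d/\epsilon)\rceil$. For $p\ge1$, let $E_p$ be the event that the thread has not met its goal by the end of round $n_0+p-1$.

In the covering thread $I_n=H_n$. By Lemma 7, any sound round $n\ge n_0$ comes within $\epsilon$ of every point of $\mathcal P$. Hence $\mathbb P(E_p)\le\eta^p$.

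In the hitting thread, consider the $\lceil p/2\rceil$ rounds with $n_0+\lfloor p/2\rfloor\le n<n_0+p$. By (3), the probability that at least one is unsound is at most $2\eta^{p/2}$. If all are sound and $E_p$ occurs, then each of them has $Z_{Q_j}>1$ for some $I_n<j\le H_n$. These last events involve disjoint collections of fresh blocks, so they are independent. Each has probability at most $\sum_{b\ge d+1}\theta^b\le\eta$.

Thus $\mathbb P(E_p)\le3\eta^{p/2}$ in both cases. Since the threads alternate, the time to be bounded is at most
$$2\sum_{n\le n_0}R_n+2\sum_{p\ge1}R_{n_0+p}\mathbf 1_{E_p}.$$
We have $2^{\min(m,\gamma)}T_n\le T_{n+1}\le2^{d+1}T_n$ and $\eta^{1/4}=2^{-d-2}$. Lemma 6 and the Cauchy–Schwarz inequality bound the expectation by
$$CT_{n_0}\Big(1+\sum_{p\ge1}2^{(d+1)p}\eta^{p/4}\Big)\le CT_{n_0}.$$
Substituting the two values of $\Lambda_{n_0}$ proves a) and b). □

*Proof of c).* Treat each thread separately. Let $\bar n$ be its last unsound round, or $0$ if there is none. By (3), $\mathbb E\bar n<\infty$.

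Suppose the thread is in round $n$ at time $t$, with $n-1>\bar n$. Round $n-1$ was sound, so it examined a cell of level $I_{n-1}$. One block of that cell takes at least $4^{I_{n-1}}$ observations, so $t\ge4^{I_{n-1}}$. Since $I_{n-1}\ge c(n-1)-1$, we obtain in every case
$$n\le\bar n+C(1+\log t).$$

Stored blocks are reused, so those of level at most $j_r$ account for at most $C_rn$ iterates in rounds $1,\dots,n$ together. By Lemma 8, the thread contributes to $N_r(t)$ at most
$$\sum_{n<n_r}R_n+\sum_{n\ge1}R_n\mathbf 1\{\text{round }n\text{ is unsound}\}+C_r(\bar n+1+\log t).$$
The first sum is integrable by Lemma 6. The second has expectation at most $C\sum_nT_n\eta^{n/2}<\infty$. □

The hitting and cover rates do not require knowledge of the parameters or of the cube.

**Corollary 9.** *There is one algorithm, depending only on $d$ and $k$, with the following property. Suppose Assumptions 3.1–3.3 hold on a cube $[-R,R]^d$, with $R\in\mathbb N$ and rational $s$. Then bounds a) and b) hold for $\mathcal P\cap[-R,R]^d$, with a problem-dependent constant.*

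*Proof.* The proofs of a) and b) apply to $\mathcal P\cap\mathcal X$ without Assumption 3.4. Enumerate the tuples $(R,L,\sigma,m,s)$ with $R,L,\sigma\in\mathbb N$, $m\in\{1,\dots,d\}$ and rational $s\ge1$. Run a rescaled copy of the algorithm for the $i$-th tuple at the times $t\equiv2^{i-1}\pmod{2^i}$. Some copy has valid parameters, and it is slowed by the constant factor $2^i$. □

In particular, locally Lipschitz gradients and unbiased samples with locally bounded variance suffice for every Pareto point to have a finite expected hitting time.

## 7 No Algorithm Is Faster

**Theorem 10.** *Let $1\le m\le\min(k-1,d)$, $s\ge1$ and $\sigma>0$, and let $L$ and $A$ exceed constants depending only on $d,k,s$. There are $c,\epsilon_0>0$ such that every algorithm satisfies, for $\epsilon<\epsilon_0$,*

*a)* $\displaystyle\ \sup_{\mathcal C}\ \sup_{y\in\mathcal P}\mathbb E\tau_\epsilon(y)\ge c\big(\epsilon^{-m}+\epsilon^{-\gamma}\big)$,

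*b)* $\displaystyle\ \sup_{\mathcal C}\ \mathbb E\tau_\epsilon\ge c\big(\epsilon^{-m}+\epsilon^{-\gamma}\log(1/\epsilon)^{1-\gamma/d}\big)$.

*Both bounds hold already for strongly convex objectives with Gaussian noise. Furthermore:*

*c) If an algorithm has $\mathbb E\tau_\epsilon$ polynomially bounded in $1/\epsilon$ on each problem in $\mathcal C$, then $\liminf_{t\to\infty}\mathbb EN_r(t)/\log t>0$ for some problem in $\mathcal C$ and some $r>0$.*

We use bump perturbations, as is standard in nonparametric estimation [16]. Part c) uses the change of measure of Lai and Robbins [8].

### 7.1 The Hard Instances

Let $\sigma_0=\sigma/\sqrt{1+d}$, and take
$$f_i(x,W)=g_i(x)+\sigma_0\big(W_{i0}+\langle W_i,x\rangle\big),$$
where all coordinates of $W$ are independent standard Gaussians. Assumption 3.2 holds. An observation at $x$ is equivalent to observing $\mu_G(x)+\xi$, where $\xi$ is standard Gaussian and
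$$\mu_G(x)=\sigma_0^{-1}\big(g_i(x)-\langle x,\nabla g_i(x)\rangle,\ \nabla g_i(x)\big)_{i\le k}.\tag{5}$$

Write $x=(x',x'')\in\mathbb R^m\times\mathbb R^{d-m}$. Fix an $m$-dimensional simplex $\Sigma\subset B(0,1/8)\cap\{x''=0\}$. List its vertices as $a_1,\dots,a_k$, with repetitions if necessary. Repeating an objective changes neither $\mathcal P$ nor $\rho$, so we may apply Lemma 1 to the $m+1$ distinct objectives.

The objectives $g_i^0(x)=\frac12\|x-a_i\|^2$ belong to $\mathcal C$ and have Pareto set $\Sigma$. Any $T$ balls of radius $\epsilon$ cover at most a fraction $CT\epsilon^m$ of $\Sigma$. Averaging over a uniform target $y\in\Sigma$ proves the term $\epsilon^{-m}$ in a) and b). This settles both parts when $m=d$, so for the rest of their proof we assume $m<d$.

For small $h$, choose $M\asymp h^{-m}$ points $z_p\in\Sigma$ such that the balls $B_p=B(z_p,2h)$ are disjoint and $B_p\cap\{x''=0\}\subset\Sigma$. Fix a smooth function $\chi$ supported in $B(0,2)$ and equal to $1$ on $B(0,1)$. Let $\delta=\kappa_0h^s$, and let $\mathcal V$ be the ball of radius $\delta$ about $0$ in $\mathbb R^{d-m}$. For $v\in\mathcal V^M$, put
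$$\psi_v(x)=\sum_{p=1}^M\chi\Big(\frac{x-z_p}h\Big)\langle v_p,x''\rangle,\qquad g_i^v=g_i^0-\psi_v.$$

**Lemma 11.** *For a sufficiently small constant $\kappa_0$, these problems are strongly convex and belong to $\mathcal C$. Their Pareto sets contain every point $(x',v_p)$ with $\|x'-z_p'\|\le h/2$.*

*Proof.* Since $z_p''=0$, the $p$-th summand equals $h\langle v_p,\omega((x-z_p)/h)\rangle$, where $\omega(z)=\chi(z)z''$. The derivatives of order $j$ of $\nabla\psi_v$ are therefore bounded by $C_j\delta h^{-j}$. Those of order $\ell$ have increments at most
$$C\delta h^{-\ell}\min(1,\|x-y\|/h)\le C\kappa_0\|x-y\|^{s-\ell}.$$
For small $\kappa_0$, the entries of $\nabla\psi_v$ thus have $C^s$ norm at most $1$, and
$$\|\nabla\psi_v\|\le\tfrac18,\qquad\|\nabla^2\psi_v\|\le\tfrac12,\qquad\delta\le h/2.$$

Hence the objectives are $\frac12$-strongly convex. Their Pareto set equals their stationary set $\{x:x-\nabla\psi_v(x)\in\Sigma\}$, which lies in $B(0,1/4)$. Together with Lemma 1 a), this verifies all the assumptions. At the stated points $\nabla\psi_v=(0,v_p)$, so $x-\nabla\psi_v(x)=(x',0)\in\Sigma$. □

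### 7.2 Proof of the Lower Bounds

*Proof of Theorem 10, a) and b).* Take $\Lambda=1$ for a) and $\Lambda=\log(1/\epsilon)$ for b). For a small constant $\zeta>0$, set
$$h=(\Lambda\epsilon^d)^{1/(s(d-m+q))},\qquad T=\lfloor\zeta\Lambda h^{-sq}\rfloor=\lfloor\zeta\epsilon^{-\gamma}\Lambda^{1-\gamma/d}\rfloor.$$
For small $\epsilon$ we have $\epsilon\le h$ and $\log M\asymp\log(1/\epsilon)$. With $C$ independent of $\zeta$, we also have
$$\frac{\delta^2T}M\le C\zeta\Lambda,\qquad\frac{T\epsilon^d}{Mh^m\delta^{d-m}}\le C\zeta.\tag{6}$$

Draw the $v_p$ independently and uniformly from $\mathcal V$, and run the algorithm for $T$ steps. Let $\mathcal F$ be generated by its seed and observations. Let $n_p$ count its iterates in $B_p$.

*The posterior.* By (5), an observation at $x_t\in B_p$ has the form
$$Y_t=\mu_{G^0}(x_t)+U(x_t)v_p+\xi_t,$$
where $U(x_t)$ is a known matrix of norm at most $C$. Observations outside the balls do not depend on $v$. Given the seed, each $x_t$ is a function of earlier observations, so the likelihood factorizes over $p$. Conditionally on $\mathcal F$, the $v_p$ are therefore independent, with densities on $\mathcal V$ proportional to $e^{\mathcal L_p}$, where
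$$\mathcal L_p(w)=-\tfrac12\sum_{t\le T:\,x_t\in B_p}\|Y_t-\mu_{G^0}(x_t)-U(x_t)w\|^2.$$

Let $o_p=\max_{\mathcal V}\mathcal L_p-\min_{\mathcal V}\mathcal L_p$, which is $\mathcal F$-measurable. Put $X_p=\sum_{t\le T}\mathbf 1\{x_t\in B_p\}U(x_t)^\top\xi_t$. Expanding $\mathcal L_p$ about the true $v_p$ gives
$$o_p\le2\delta\|X_p\|+C\delta^2n_p\le1+\delta^2\big(\|X_p\|^2+Cn_p\big).$$
The summands of $X_p$ are martingale differences, so $\mathbb E\|X_p\|^2\le C\,\mathbb En_p$. Since $\sum_pn_p\le T$, there is a constant $C_1$ with
$$\mathbb E\sum_p(o_p-1)_+\le C_1\delta^2T.$$

Call $p$ *unresolved* if $n_p\le4T/M$ and $o_p\le1+16C_1\delta^2T/M$. At most $M/4$ indices violate the first condition. By Markov's inequality, $\sum_p(o_p-1)_+\le4C_1\delta^2T$ with probability at least $3/4$, and then at most $M/4$ indices violate the second. So the event $E\in\mathcal F$ that at least $M/2$ indices are unresolved has probability at least $3/4$.

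*Missed points.* Independently of everything else, draw each $y_p'$ uniformly from the $m$-dimensional ball of radius $h/2$ about $z_p'$. By Lemma 11, $y_p=(y_p',v_p)\in\mathcal P$.

Given $\mathcal F$, the points $y_p$ are independent. Each lies in a cylinder of volume at least $ch^m\delta^{d-m}$, on which its density is at least $e^{-o_p}$ times the uniform density. Only iterates in $B_p$ can be within $\epsilon$ of this cylinder, and their $\epsilon$-balls have total volume at most $Cn_p\epsilon^d$.

If $p$ is unresolved and $\zeta$ is small, (6) shows that these balls cover at most half of the cylinder. Therefore, for unresolved $p$,
$$\mathbb P\big(\tau_\epsilon(y_p)>T\mid\mathcal F\big)\ge\tfrac12e^{-1-C\zeta\Lambda}.\tag{7}$$

For a), the right side of (7) is a positive constant. Averaging over $p$, $v$ and $y_p'$ produces a problem and a Pareto point $y$ with $\mathbb P(\tau_\epsilon(y)>T)\ge c$.

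For b), choose $\zeta$ so small that $C\zeta\Lambda\le\frac12\log M$. On $E$, conditional independence gives
$$\mathbb P(\tau_\epsilon\le T\mid\mathcal F)\le\Big(1-\frac1{6\sqrt M}\Big)^{M/2}\le e^{-\sqrt M/12}.$$
For small $\epsilon$, some $v$ therefore has $\mathbb P(\tau_\epsilon>T)\ge1/2$.

In both cases the expected time is at least $cT$. Together with the bound $c\epsilon^{-m}$, this proves a) and b). □

*Proof of c).* Here $m=d$ is allowed. Let $r=1/32$, and fix $x^\circ$ with $\|x^\circ\|=3/8$. Let $\phi$ be smooth and supported in $B^\circ=B(x^\circ,1/16)$, with $\phi(x^\circ)=1$. Consider the two problems
$$g_i(x)=\tfrac12\|x-a_i-a\|^2,\qquad\widetilde g_i=g_i-\phi.$$
Up to additive constants, $\widetilde g_i$ is $g_i^0-\phi-\langle a,\cdot\rangle$. By Lemma 1 b), we can fix $a$ with $\|a\|\le r$ so that $\widetilde G$ satisfies Assumption 3.3.

The Pareto set of $G$ is $\Sigma+a$, at distance more than $2r$ from $B^\circ$. The Pareto set $\widetilde{\mathcal P}$ of $\widetilde G$ lies in $B^\circ$, because $\widetilde g_i(x^\circ)<0\le\widetilde g_i(x)$ for all $i$ and all $x\notin B^\circ$. Both problems are coercive, so both belong to $\mathcal C$ when $L$ and $A$ are large enough.

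For each $\alpha\in\Delta$, a minimizer of $\sum_i\alpha_i\widetilde g_i$ lies in $\widetilde{\mathcal P}$ and satisfies $x-\nabla\phi(x)=a+\sum_i\alpha_ia_i$. A Lipschitz image of $\widetilde{\mathcal P}$ thus contains $\Sigma+a$. Consequently, covering $\widetilde{\mathcal P}$ takes at least $c_1/\epsilon$ balls of radius $\epsilon$, for some $c_1>0$.

Write $\mathbb P$ and $\widetilde{\mathbb P}$ for the laws of the seed and the first $t$ observations under the two problems. Suppose $\widetilde{\mathbb E}\tau_\epsilon\le C\epsilon^{-\lambda}$, with $\lambda>0$. Take $\epsilon=t^{-1/(2\lambda)}$, with $t$ large enough that $\epsilon\le r$. Compute $N_r(t)$ relative to $\Sigma+a$, and let $E=\{N_r(t)<c_1/\epsilon\}$.

On $E$, the set $\widetilde{\mathcal P}$ has not been covered by time $t$. Markov's inequality gives $\widetilde{\mathbb P}(E)\le Ct^{-1/2}$.

If $\mathbb P(E)\le1/2$, then $\mathbb EN_r(t)\ge c_1/(2\epsilon)$, which exceeds $\log t$ for large $t$. Suppose instead that $\mathbb P(E)>1/2$. The means (5) of the two problems differ only on $B^\circ$, and by a bounded amount. The chain rule and the data processing inequality for relative entropy give
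$$C\,\mathbb EN_r(t)\ge\mathrm{KL}(\mathbb P\,\|\,\widetilde{\mathbb P})\ge\tfrac12\log\frac1{\widetilde{\mathbb P}(E)}-\log2\ge\tfrac14\log t-C.\qquad\square$$

## 8 Conclusion

The qualitative reachability statement of [6] has a sharp quantitative counterpart. A single trajectory, using one sample per step, attains the minimax hitting time, the minimax cover time and the optimal order of time away from the Pareto set. Generic nonconvex objectives have the same rates as strongly convex ones. When $m(1-1/s)>2$, the cover time is of order $\epsilon^{-m}$, as it would be if the Pareto set were known in advance.

These bounds count evaluations and do not control arithmetic cost. Their constants grow at least exponentially with $d$, and we have not determined the optimal dependence on the dimension.
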